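# Additive Rates for Instance-Adaptive Multiclass Multicalibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Morgenstern, Roth, and Zhang showed that when the conditional outcome means over $n$ classes have affine dimension $s$, the optimal online $\ell_1$ multicalibration error is $\widetilde\Theta(n^{1/(s+2)}T^{(s+1)/(s+2)})$. For fixed $s$, average error $\varepsilon$ therefore takes about $n\varepsilon^{-(s+2)}$ rounds. We show that learning a multicalibrated predictor takes only $\widetilde\Theta(\varepsilon^{-(s+2)}+n\varepsilon^{-2})$ samples. The upper bound comes from a polynomial-time online algorithm whose error, measured against the conditional means, is $\widetilde O(T^{(s+1)/(s+2)}+\sqrt{nT})$ against adaptive adversaries. It is given neither the subspace nor its dimension, and its second term improves when the class frequencies are uneven. We prove matching lower bounds and determine the tradeoff between the two online errors. In particular, attaining the optimal realized error forces a forecaster to give up the additive rate.

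## 1 Introduction

Take a forecaster that reads a passage and outputs a distribution for the next token, from a vocabulary of size $n$. It is calibrated if, among the passages receiving any one forecast, the next token is distributed as that forecast says. It is multicalibrated if this remains true within each of a given family of groups of passages (Hébert-Johnson et al., 2018).

Huang et al. (2026b) showed that low-dimensional structure makes this task much easier. Suppose the true next-token distributions lie in an unknown affine subspace of dimension $s$, as they do when they are mixtures of $s+1$ topics. Their online algorithm then reaches average $\ell_1$ error $\varepsilon$ in about $n\varepsilon^{-(s+2)}$ rounds, and they prove that this is optimal.

The product has a simple source. Accuracy $\varepsilon$ calls for about $\varepsilon^{-s}$ different forecasts, and the outcome frequencies following each one need about $n/\varepsilon^2$ observations to settle. Yet the distributions behind these frequencies share a subspace, so observations of one should help with the others. This raises a question:

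> *Must a learner pay for the $n$ classes once for every forecast it uses, or can it pay for them only once?*

We show that once is enough. From $T$ independent examples, a polynomial-time learner finds a randomized predictor with population multicalibration error

$$\widetilde O\Big(T^{-1/(s+2)}+\sqrt{n/T}\Big),$$

and this is optimal (Theorems 2 and 3). Up to $T^{s/(s+2)}$ classes thus cost no more than $s+1$ classes, apart from logarithms. For binary outcomes, the optimal online and batch rates coincide (Collina et al., 2026a,b). Here they differ by a factor as large as $n^{1/(s+2)}$.

Independence is not what produces the gain. The additive rate also holds online, against an adaptive adversary, when forecasts are compared with the conditional means (Theorem 1). The larger rate comes from fluctuations in the outcomes used to evaluate the forecaster. To keep those fluctuations small, a forecaster must use coarser forecasts than its data would support (Theorem 4).

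The main obstacle is that the subspace cannot be estimated first. If contexts never repeat, the data need not identify it. Our algorithm instead looks for the directions in which its own forecasts are wrong. It calibrates a few linear statistics of the outcome, reconstructs a full forecast from them, and records the reconstruction errors in a matrix with $n$ rows and one column for each of its $N$ forecasts.

The noise in this matrix can have entrywise $\ell_1$ norm of order $\sqrt{nNT}$, but its $\infty\to1$ norm is only of order $\sqrt{(n+N)T}$. The signal has rank at most $s$, so for the signal the two norms agree within a factor $s$. Grothendieck's inequality makes the second norm efficiently approximable, and a large value exposes a missing direction. A determinant potential then decides which directions to keep. It ensures that noise does not raise the working dimension above $s$, which would spoil the exponent.

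### 1.1 Related work

**Instance-adaptive calibration.** The closest work is Huang et al. (2026b), whose model and structural assumption we adopt. We also borrow their idea of coarsening the resolution when an observable test fails. Huang et al. (2026a) and Liu et al. (2026) give adaptive bounds for scalar forecasts, where no dependence on $n$ arises.

**Batch multicalibration.** Collina et al. (2026b) establish the scalar sample complexity $\widetilde\Theta(\varepsilon^{-3})$, and Noarov and Roth (2026) attain it with deterministic predictors. Lu et al. (2026) treat multilevel properties. The first term of our batch lower bound adapts the methods of this line of work. Our main contribution is the upper bound.

**Other multiclass guarantees.** Gopalan et al. (2024) obtain polynomial dependence on $n$ for a weaker, projected notion of calibration. Peng (2025) and Fishelson and Mohri (2026) obtain marginal calibration in a number of rounds polynomial in $n$, with degree depending on the accuracy. Separating bias from outcome noise is standard in calibration proofs (Dagan et al., 2025; Collina et al., 2026a). Theorem 4 is related in spirit to the non-truthfulness of calibration measures (Haghtalab et al., 2024).

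**Algorithmic tools.** Jain and Orlitsky (2020) learn a fixed low-rank probability matrix with a number of samples nearly linear in its side length. Our matrix depends on the forecaster, which in turn depends on the directions learned so far. Guédon and Vershynin (2016) use Grothendieck's inequality to control sparse noise, and we use the algorithm of Alon and Naor (2006). Our determinant updates follow maximal-volume approximation (Goreinov and Tyrtyshnikov, 2001) and barycentric spanners (Awerbuch and Kleinberg, 2008). The prediction rule is the standard combination of exponential weights and a minimax step (Lee et al., 2022; Noarov et al., 2025).

## 2 Problem and results

### 2.1 Online and batch multicalibration

Fix $T\ge2$, $\delta\in(0,1)$, and a finite nonempty family $\mathcal G$ of groups $g:\mathcal X\to[0,1]$. Put $L=\log(8T^2|\mathcal G|/\delta)$. Unmarked norms and distances are $\ell_1$. The letters $c,C$ denote positive universal constants, and $\widetilde O$ hides powers of $L$.

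On round $t$, the learner sees a context $x_t$, commits to a distribution over forecasts, and draws $p_t\in\Delta_{n-1}$ from it. It then sees an outcome $y_t\in\Delta_{n-1}$. Let $\mathcal F_t^-$ contain everything that precedes the draw. The draw and $y_t$ are independent given $\mathcal F_t^-$, and the adversary is otherwise unrestricted. With $\mu_t=\mathbb E[y_t\mid\mathcal F_t^-]$, define

$$\operatorname{MCerr}=\max_{g\in\mathcal G}\sum_v\Big\|\sum_{t:p_t=v}g(x_t)(y_t-v)\Big\|,\qquad
\operatorname{MCbias}=\max_{g\in\mathcal G}\sum_v\Big\|\sum_{t:p_t=v}g(x_t)(\mu_t-v)\Big\|.$$

The first is the realized error studied by Huang et al. (2026b). The second measures the systematic part of that error. The learner never observes $\mu_t$.

In the batch setting, the learner receives $T$ independent draws from a distribution $\mathcal D$ on $\mathcal X\times\Delta_{n-1}$. It outputs a randomized predictor $Q$ with finite range. Writing $\mu(x)=\mathbb E[y\mid x]$ and drawing $p\sim Q(x)$, the population error is

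$$\operatorname{MC}_{\mathcal D}(Q)=\max_{g\in\mathcal G}\sum_v\big\|\mathbb E[g(x)\mathbf 1\{p=v\}(y-v)]\big\|.$$

Replacing $y$ by $\mu(x)$ leaves this quantity unchanged. We say that $\mathcal D$ has affine dimension at most $s$ if $\mu(x)$ lies almost surely in an affine subspace of dimension $s$.

### 2.2 Additive rates

The classes enter our bounds through their total masses $m_i=\sum_t\mu_{t,i}$. Define

$$\Lambda=\sum_{i=1}^n\min\{m_i,\sqrt{m_i}\}\le\sqrt{nT}.$$

For an affine subspace $A\subseteq\mathbb R^n$ of dimension $s$, define

$$\rho(A)=\sum_{t=1}^T\operatorname{dist}(\mu_t,A),\qquad R(A)=T^{(s+1)/(s+2)}+\Lambda+\rho(A)+\sqrt{TL}.$$

**Theorem 1 (Online upper bound).** *Algorithm 1, with initial tolerance $\sqrt T$, runs in time polynomial in $T,n,|\mathcal G|,\log(1/\delta)$. Against any adaptive adversary, with probability at least $1-\delta$, it satisfies*

$$\operatorname{MCbias}\le C(\log T)^7R(A)$$

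*for all affine subspaces $A$ simultaneously. In particular, if the means have affine dimension $s$, then $\operatorname{MCbias}=\widetilde O(T^{(s+1)/(s+2)}+\sqrt{nT})$.*

**Remark 1 (Realized outcomes).** On the same event, the same bound holds for

$$\max_{g\in\mathcal G}\ \max_{\tau\in[-1,1]^n}\ \sum_v\Big|\sum_{t:p_t=v}g(x_t)\langle\tau,y_t-v\rangle\Big|.$$

Thus the realized frequency of every set of classes is calibrated at the additive rate, conditional on the entire forecast. Moving the maximum over $\tau$ inside the sum gives $\operatorname{MCerr}$.

**Theorem 2 (Batch upper bound).** *There is a polynomial-time learner with the following guarantee for every $s$. If $\mathcal D$ has affine dimension at most $s$ and $\bar\mu=\mathbb Ey$, then*

$$\mathbb E\operatorname{MC}_{\mathcal D}(Q)\le C(\log T)^7\left(T^{-1/(s+2)}+\sum_{i=1}^n\min\Big\{\bar\mu_i,\sqrt{\bar\mu_i/T}\Big\}+\sqrt{\frac{\log(T|\mathcal G|)}T}\right).$$

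The middle term is at most $\sqrt{n/T}$. It is the usual error bound for estimating the single distribution $\bar\mu$ by its empirical average. If $\bar\mu_i=O(i^{-\alpha})$ with $\alpha\ge(s+2)/(s+1)$, the whole bound is $\widetilde O(T^{-1/(s+2)})$, however large $n$ is.

**Theorem 3 (Matching lower bound).** *Let $T\ge n\ge2$ and $0\le s\le n-1$. There is a family of at most $4T$ binary groups such that every learner, on some $\mathcal D$ with categorical outcomes and affine dimension at most $s$, has*

$$\mathbb E\operatorname{MC}_{\mathcal D}(Q)\ge c\left(\frac{T^{-1/(s+2)}}{\log^2T}+\sqrt{\frac nT}\right).$$

*The same bound holds for $\mathbb E[\operatorname{MCbias}]/T$ for online forecasters run on independent draws.*

For fixed $s$ and polynomially many groups, the sample complexity is therefore $\widetilde\Theta(\varepsilon^{-(s+2)}+n\varepsilon^{-2})$. Our last result compares the two online errors.

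**Theorem 4 (Tradeoff).** *Let $T\ge n$, let $1\le s\le n-1$, and let $k\ge2$ be a power of two.*

*(i) There are at most $2sk$ binary groups and a distribution of affine dimension at most $s$ such that, on independent draws, every forecaster satisfies*

$$\mathbb E\operatorname{MCbias}\ge\frac{T}{256s^2k\log_2k}
\quad\text{or}\quad
\mathbb E[\operatorname{MCerr}+\operatorname{MCbias}]\ge\frac{c\min\{T,\sqrt{nTk^s}\}}{\log T}.$$

*(ii) Suppose the means have affine dimension at most $s$ and $T/k\ge20(s+1)^2(T^{(s+1)/(s+2)}+\sqrt{nT}+\sqrt{TL})$. With probability at least $1-\delta$, Algorithm 1 with initial tolerance $T/k$ has $\operatorname{MCbias}=\widetilde O(T/k)$ and $\operatorname{MCerr}=\widetilde O(T/k+\sqrt{nTk^s})$.*

Fix $s\ge1$ and suppose $n\le T^{1-\Omega(1)}$. In (i), take $k$ larger than $(T/n)^{1/(s+2)}$ by a suitable power of $\log T$. It follows that any forecaster guaranteeing expected realized error $\widetilde O(n^{1/(s+2)}T^{(s+1)/(s+2)})$ has worst-case bias of that same order. Hence the additive rate cannot come from a better analysis of such a forecaster.

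## 3 The algorithm

The algorithm maintains a *tolerance* $\gamma\ge\sqrt T$, an *offset* $b\in\Delta_{n-1}$, and a low-dimensional *sketch*. Rounds $2,\dots,T$ are divided into *phases*, during which $\gamma$ and $b$ are fixed. Phases are divided into *epochs*, during which the sketch is also fixed.

### 3.1 Prediction rule

**Sketches.** A sketch of rank $r$ is a pair $\Theta\in\{\pm1\}^{r\times n}$, $Z\in\mathbb R^{n\times r}$ for which $B=\Theta Z$ is invertible. Set

$$U=ZB^{-1},\qquad \Pi=\mathrm{Id}-U\Theta.$$

The map $\Theta$ compresses a vector, $U$ reconstructs it, and $\Pi$ gives the reconstruction error. The empty sketch has $r=0$, $\Pi=\mathrm{Id}$, and $\det B=1$.

A sketch is *reduced* if every column of $U$ has norm at most $2$ and every entry of $B^{-1}$ has absolute value less than $2/\gamma$. Every epoch uses a reduced sketch, so

$$\|\Pi z\|\le(2r+1)\|z\|\qquad\text{for all }z.\tag{1}$$

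**Cells and forecasts.** Divide $[-1,1]^r$ into $N=\lceil T/\gamma\rceil^r$ equal cubes, and call their centers *cells*. The sketch is *admissible* if $TN\le\gamma^2$. The empty sketch has one cell and is always admissible. For a cell $a$, let

$$v(a)=b+U(a-\Theta b),$$

and let $p(a)$ be a nearest point of $\Delta_{n-1}$ to $v(a)$. On round $t$ we draw a cell $a_t\sim\pi_t$ and forecast $p(a_t)$.

**Choosing $\pi_t$.** If $r=0$ there is no choice. Otherwise, introduce an expert $(g,i,\sigma)$ for each group $g$, index $i\le r$, and sign vector $\sigma\in\{\pm1\}^N$ indexed by the cells. Its gain on round $t$ is

$$G_t(g,i,\sigma)=g(x_t)\sum_a\pi_{t,a}\sigma_a(\Theta y_t-a)_i\in[-2,2].$$

Weight each expert proportionally to the exponential of $\lambda$ times its past gain in the epoch, where $\lambda=\sqrt{(N+L)/T}$. Let $w_t(a)\in\mathbb R^r$ be the weighted average of $g(x_t)\sigma_ae_i$, so that $\|w_t(a)\|\le1$. Choose $\pi_t$ with

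$$\max_{u\in[-1,1]^r}\sum_a\pi_{t,a}\langle w_t(a),u-a\rangle\le\gamma/T.$$

Such a distribution exists by the minimax theorem, since every $u$ is within $\gamma/T$ of a cell in each coordinate. It is found by linear programming. For fixed $(g,i)$ the weights factor over cells, so computing $w_t$ does not require enumerating signs.

The weighted average gain on each round is at most $\gamma/T$. By Hoeffding's lemma, the logarithm of the total weight grows by at most $\lambda\gamma/T+2\lambda^2$ per round. There are at most $e^{N+L}$ experts. Hence, on every epoch $I$, every expert satisfies

$$\sum_{t\in I}G_t(g,i,\sigma)\le\gamma+3\sqrt{T(N+L)}.\tag{2}$$

### 3.2 Discovering directions

**The audit.** With the sum taken over the current epoch so far, write

$$z_{g,\sigma}=\sum_tg(x_t)\sigma_{a_t}(y_t-b).$$

For each $g$, the map $\sigma\mapsto\Pi z_{g,\sigma}$ is given by an observed $n\times N$ matrix. Alon and Naor (2006) give a deterministic polynomial-time algorithm that, for any matrix $M$, returns a sign vector $\sigma$ with

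$$\|M\sigma\|\ge c_0\max_{\sigma'\in\{\pm1\}^N}\|M\sigma'\|,$$

where $c_0>0$ is universal. We run it for every group after every round. The audit *fires* if a resulting vector $z=z_{g,\sigma}$ has $\|\Pi z\|\ge2\gamma$.

**Updating the sketch.** We use three moves, taking signs coordinatewise with $\operatorname{sign}(0)=1$.

- *Append.* When the audit fires with $z$, add the column $z$ to $Z$ and the row $\operatorname{sign}(\Pi z)^{\mathsf T}$ to $\Theta$.
- *Exchange.* If $\|Ue_i\|>2$, replace row $i$ of $\Theta$ by $\operatorname{sign}(Ue_i)^{\mathsf T}$.
- *Delete.* If $|(B^{-1})_{ji}|\ge2/\gamma$, remove row $i$ of $\Theta$ and column $j$ of $Z$.

**Algorithm 1: Multicalibration with an audited sketch**

The inputs are $T,n,\delta,\mathcal G$ and an initial tolerance $\gamma\ge\sqrt T$. Forecast arbitrarily on round 1. For $t=2,\dots,T$:

1. If $t-1\in\{1,2,4,\dots\}$, set $b$ to the average of $y_1,\dots,y_{t-1}$ and start a new phase with the empty sketch.
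2. Observe $x_t$, draw $a_t\sim\pi_t$, forecast $p(a_t)$, and observe $y_t$.
3. Run the audit. If it fires, end the epoch and append one vector that caused it to fire. Then exchange and delete until the sketch is reduced.
4. If the sketch is now inadmissible, double $\gamma$ and start a new phase with the empty sketch.

Each new epoch resets the expert weights and the audit sums.

**Lemma 1 (Few epochs).** *Every move preserves invertibility of $B$. On every run there are $O(\log^3T)$ moves and epochs, and every epoch has $N\le T$ and $r\le\log_2T$.*

*Proof.* A phase lies in $(h,2h]\cap[1,T]$ for a power of two $h$, so it has at most $\min\{h,T/2\}$ rounds. Thus $\|z_{g,\sigma}\|\le T$. If $\gamma>T/2$, the audit cannot fire on the empty sketch, and the phase has a single epoch with $r=0$. Consequently there are $O(\log T)$ doublings and $O(\log T)$ phases. If $\gamma\le T/2$, admissibility gives $2^r\le N\le T$.

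Consider the potential $\Psi=|\det B|/\gamma^r$. Appending multiplies $\det B$ by the Schur complement $\langle\operatorname{sign}(\Pi z),\Pi z\rangle\ge2\gamma$. Exchanging in a row $\tau^{\mathsf T}$ replaces row $i$ of $B$ by $(\tau^{\mathsf T}U)B$, which multiplies $\det B$ by $\tau^{\mathsf T}Ue_i>2$. Deleting multiplies $|\det B|$ by $|(B^{-1})_{ji}|\ge2/\gamma$, by Cramer's rule. So every move at least doubles $\Psi$.

A phase starts with $\Psi=1$. The entries of $B$ are at most $T$ in absolute value, so throughout the phase $\Psi\le(rT)^r$ with $r\le1+\log_2T$. Each phase therefore has $O(\log^2T)$ moves. Every epoch of a phase but the last ends with a move. ∎

Lemma 1 also gives the running time. We count real operations and group evaluations at unit cost. The linear programs and audits need only inverse-polynomial precision, which affects only constants.

## 4 Bounding the calibration error

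### 4.1 Signed sums contain little noise

The audit assigns one sign to each cell, shared by all classes. This is why the two costs add. Put

$$\nu_N=4\Lambda+5\sqrt{T(N+L)}.$$

**Lemma 2 (A common event).** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which $\|\sum_{t\le h}(y_t-\mu_t)\|\le\nu_0$ for all $h\le T$, and on which every epoch $I$ satisfies, for all $g$, $\sigma$, and $i\le r$,*

$$\Big\|\sum_{t\in I}g(x_t)\sigma_{a_t}(y_t-\mu_t)\Big\|\le\nu_N,\tag{3}$$

$$\sum_a\Big|\sum_{t\in I:a_t=a}g(x_t)(\Theta\mu_t-a)_i\Big|\le\gamma+9\sqrt{T(N+L)}.\tag{4}$$

Appendix A gives the proof. The event does not refer to any subspace. We may therefore fix a run in $\mathcal E$ and then choose an affine subspace $A$. Let $W$ be its direction space, let $s=\dim W$, and abbreviate $\rho=\rho(A)$ and $R=R(A)$.

Consider a phase contained in $(h,2h]$. By Lemma 2 and convexity of the distance to $A$,

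$$h\operatorname{dist}(b,A)\le\nu_0+\sum_{t\le h}\operatorname{dist}(\mu_t,A).$$

Also $\operatorname{dist}(\mu_t-b,W)\le\operatorname{dist}(\mu_t,A)+\operatorname{dist}(b,A)$. On the rounds of this phase we can thus write

$$\mu_t-b=\omega_t+d_t,\qquad\omega_t\in W,\qquad\sum_t\|d_t\|\le\rho+\nu_0.\tag{5}$$

Combining (3) and (5), at the end of each epoch $I$ we have

$$\Big\|z_{g,\sigma}-\sum_{t\in I}g(x_t)\sigma_{a_t}\omega_t\Big\|\le\eta_N:=\rho+2\nu_N.\tag{6}$$

### 4.2 Low-dimensional means make the audit sufficient

The following standard fact lets us pass from signed sums to the full error.

**Lemma 3.** *If $u_1,\dots,u_N$ lie in a normed space of dimension at most $s$, then*

$$\sum_a\|u_a\|\le s\max_{\sigma\in\{\pm1\}^N}\Big\|\sum_a\sigma_au_a\Big\|.$$

*Proof.* By Auerbach's lemma, the space has a basis of unit vectors whose coordinate functionals $\phi_j$ have norm one. Then

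$$\sum_a\|u_a\|\le\sum_j\sum_a|\phi_j(u_a)|=\sum_j\max_\sigma\phi_j\Big(\sum_a\sigma_au_a\Big).$$

Each of the at most $s$ terms is at most $\max_\sigma\|\sum_a\sigma_au_a\|$. ∎

For an epoch $I$, define

$$\operatorname{Err}(I)=\max_g\sum_a\Big\|\sum_{t\in I:a_t=a}g(x_t)(\mu_t-p(a))\Big\|.$$

**Lemma 4 (Error of an epoch).** *On $\mathcal E$, every epoch with rank $r$ and tolerance $\gamma$ satisfies*

$$\operatorname{Err}(I)\le C(s+1)(r+1)(\gamma+R).$$

*Proof.* Fix $g$. For every $u\in\Delta_{n-1}$, the choice of $p(a)$ gives $\|u-p(a)\|\le2\|u-v(a)\|$. Apply this to the $g$-weighted average of the means in each cell of positive weight. At the cost of a factor of two, we may then replace $p(a)$ by $v(a)$. Now decompose

$$\mu_t-v(a)=U(\Theta\mu_t-a)+\Pi d_t+\Pi\omega_t.$$

The columns of $U$ have norm at most two, so by (4) the first term contributes at most $2r(\gamma+9\sqrt{T(N+L)})$. By (1) and (5), the second contributes at most $(2r+1)\eta_N$.

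For the third, the audit did not fire before the last round of $I$. That round changes $\Pi z_{g,\sigma}$ by at most $2(2r+1)$. Together with (1) and (6), this gives

$$\max_\sigma\Big\|\sum_{t\in I}g(x_t)\sigma_{a_t}\Pi\omega_t\Big\|\le\frac{2\gamma}{c_0}+(2r+1)(2+\eta_N).$$

The cell sums of $g(x_t)\Pi\omega_t$ lie in $\Pi W$, which has dimension at most $s$. By Lemma 3, the third term contributes at most $s$ times the right-hand side.

Finally, admissibility gives $\sqrt{TN}\le\gamma$. Hence $\sqrt{T(N+L)}\le\gamma+R$ and $\eta_N\le10(\gamma+R)$. Adding the three contributions proves the lemma. ∎

## 5 Choosing the tolerance

Lemma 4 holds at every tolerance. It remains to show that the tolerance stops growing. Set

$$\gamma_\star=20(s+1)^2R.$$

**Lemma 5 (The rank stays at most $s$).** *On $\mathcal E$, in a phase with $\gamma\ge\gamma_\star$, every reduced sketch has rank at most $s$, and the tolerance is not doubled.*

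*Proof.* If $\gamma>T/2$, the sketch stays empty. Otherwise $\lceil T/\gamma\rceil\le2T/\gamma\le T^{1/(s+2)}$. Any sketch of rank at most $s$ then has

$$\sqrt{TN}\le T^{(s+1)/(s+2)}\le\gamma.$$

Such a sketch is admissible and has $\eta_N\le10R$.

We show by induction over the epochs of the phase that the rank is at most $s$ and that every column of $Z$ is within $10R$ of $W$. Both statements hold for the empty sketch. By (6), an appended column is within $10R$ of $W$. The other moves create no new columns. So the next reduced sketch has the required columns and has rank at most $s+1$.

Suppose its rank is $s+1$. Replace each column of $Z$ by a nearest point of $W$, obtaining $Z'$. There is a nonzero $u\in\mathbb R^{s+1}$ with $Z'u=0$, and so

$$u=B^{-1}\Theta(Z-Z')u.$$

In absolute value, the entries of $\Theta(Z-Z')$ are at most $10R$, and those of $B^{-1}$ are less than $2/\gamma$. Hence

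$$\|u\|_\infty<\frac{20(s+1)^2R}{\gamma}\|u\|_\infty\le\|u\|_\infty,$$

a contradiction. ∎

**Proof of Theorem 1 and Remark 1.** If $s+2>\log_2T$, then $R\ge T/2$, and the trivial bound $2T$ suffices. Otherwise, work on $\mathcal E$. The initial tolerance is at most $\gamma_\star$, so Lemma 5 gives $\gamma\le2\gamma_\star$ throughout. Lemmas 1 and 4 yield

$$\operatorname{MCbias}\le2+\sum_I\operatorname{Err}(I)\le C(\log T)^5\gamma_\star\le C(\log T)^7R.\tag{7}$$

The first inequality holds because merging cells with equal forecasts cannot increase the error.

For Remark 1, fix $g$ and $\tau$, and choose the best sign for each cell. By (3), the outcome noise in an epoch contributes at most $\nu_N\le5(\gamma+R)$. Summing over epochs and adding (7) proves the claim. ∎

**Proof of Theorem 4(ii).** Take $A$ of dimension $s$ containing the means. The hypothesis gives $T/k\ge\gamma_\star$ and $s+2\le\log_2T$. On $\mathcal E$, the tolerance therefore stays at $T/k$, and every epoch has $N\le k^s$. Lemmas 1 and 4 give $\operatorname{MCbias}\le C(\log T)^5T/k$.

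For the noise, condition on the past at each possible starting round of an epoch. Apply Azuma's inequality to each group and each of the $2^{nN}$ assignments of signs to pairs of a cell and a class. With probability at least $1-\delta/2$, all epochs and groups satisfy

$$\sum_a\Big\|\sum_{t\in I:a_t=a}g(x_t)(y_t-\mu_t)\Big\|\le2\sqrt{T(nN+L)}.$$

Sum over the $O(\log^3T)$ epochs and use $\sqrt{TL}\le T/k$. ∎

## 6 Learning from independent samples

A direct online-to-batch conversion would again pay for $nN$ signs. We avoid this by applying concentration to the conditional means, which vary in only $s$ directions.

**Proof of Theorem 2.** Run Algorithm 1 on the sample, with $\delta=1/T$ and initial tolerance $\sqrt T$. Let $\pi_t(\cdot\mid x)$ be the distribution it would use on round $t$ at context $x$. This rule depends only on earlier rounds. On input $x$, the predictor $Q$ chooses $t$ uniformly, draws a cell from $\pi_t(\cdot\mid x)$, and outputs the forecast attached to that cell on round $t$. For $t=1$ it outputs the initial forecast.

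As before, we may assume $s+2\le\log_2T$. Choose a fixed $s$-dimensional subspace $W$ with $\mu(x)\in A=\bar\mu+W$ almost surely. Then $\mu_t=\mu(x_t)$ and $\rho=0$. The triangle inequality gives

$$T\operatorname{MC}_{\mathcal D}(Q)\le2+\sum_I\max_g\sum_a\Big\|\sum_{t\in I}\mathbb E_x\big[g(x)\pi_t(a\mid x)(\mu(x)-p(a))\big]\Big\|.\tag{8}$$

Fix an Auerbach basis of $W$ with coordinate functionals $\phi_1,\dots,\phi_s$. Put $f_j(x)=\phi_j(\mu(x)-\bar\mu)$ and $f_0(x)=2$, so that all $|f_j|\le2$ almost surely. The vector $\mu(x)-p(a)$ is a linear combination, with coefficients $f_0(x),\dots,f_s(x)$, of $(\bar\mu-p(a))/2$ and the basis vectors. All these vectors have norm at most one. Therefore the term for $I$ in (8) exceeds $\operatorname{Err}(I)$ by at most

$$\sum_{j=0}^s\max_{g,\sigma}\sum_{t\in I}\Big(g(x_t)\sigma_{a_t}f_j(x_t)-\mathbb E_x\sum_a g(x)\pi_t(a\mid x)\sigma_af_j(x)\Big).$$

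Given the past at the start of $I$, each inner sum is a stopped martingale whose increments lie in intervals of length four. Apply Azuma's inequality with a union bound over starting rounds, $j$, $g$, and $\sigma$. With probability at least $1-\delta$, the display is at most $3(s+1)\sqrt{T(N+L)}$ for every epoch. This is dominated by the bound in Lemma 4.

As in (7), we obtain $T\operatorname{MC}_{\mathcal D}(Q)\le C(\log T)^7R$ outside an event of probability at most $2/T$. The population error is always at most two. Finally, $m\mapsto\min\{m,\sqrt m\}$ is concave, so

$$\mathbb E\Lambda\le\sum_i\min\{T\bar\mu_i,\sqrt{T\bar\mu_i}\}.$$

Taking expectations proves the theorem. ∎

## 7 Matching lower bounds

### 7.1 Calibrated forecasts identify the context

Let $s\ge1$, let $k\ge2$ be a power of two, and take $\mathcal X=\{0,\dots,k-1\}^s$. We use the Walsh groups of Collina et al. (2026a). For each coordinate $j$ and each set of binary digit positions, include the indicators that those digits of $x_j$ have even parity and odd parity. This gives at most $2sk$ groups, including the constant group.

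Suppose that, for some $\beta$ and $\Delta>0$, the means satisfy

$$|\mu_j(x)-\beta-\Delta x_j|\le\Delta/4\qquad(x\in\mathcal X,\ j\le s).$$

For a forecast $v$, define $\hat x(v)\in\mathcal X$ by letting $\hat x_j(v)$ minimize $|v_j-\beta-\Delta\hat x_j(v)|$.

**Lemma 6.** *For any finitely supported random pair $(x,p)$, let*

$$\alpha=\max_g\sum_v\big\|\mathbb E[g(x)\mathbf 1\{p=v\}(\mu(x)-v)]\big\|.$$

*Then $\Delta\,\mathbb E\|x-\hat x(p)\|\le16s\alpha\log_2k$ and $\mathbb E|p_1-\mu_1(x)|\le49s\alpha\log_2k$. Here subscripts denote coordinates.*

*Proof.* A dyadic interval of a given length specifies the leading digits of $x_j$. Its indicator is a signed average of the parity characters on those digits, and only the signs depend on the interval. Each character is a difference of two groups. Hence, for any dyadic intervals $J_v$ of a common length, with empty sets allowed,

$$\sum_v\big\|\mathbb E[\mathbf 1\{p=v,\ x_j\in J_v\}(\mu(x)-v)]\big\|\le2\alpha.$$

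The set $\{x_j>\hat x_j(v)\}$ is a disjoint union of dyadic intervals, at most one of each length $1,2,\dots,k/2$. On this set,

$$\mu_j(x)-v_j\ge\Delta(x_j-\hat x_j(v))-\frac{3\Delta}4\ge\frac\Delta4(x_j-\hat x_j(v)).$$

The set $\{x_j<\hat x_j(v)\}$ is symmetric. Thus $(\Delta/4)\mathbb E|x_j-\hat x_j(p)|\le4\alpha\log_2k$. Summing over $j$ gives the first claim.

Next, $|\mu_1(x)-\mu_1(x')|\le\frac32\Delta\|x-x'\|$ for all contexts $x,x'$. So

$$\zeta:=\mathbb E|\mu_1(x)-\mu_1(\hat x(p))|\le24s\alpha\log_2k.$$

The quantity $p_1-\mu_1(\hat x(p))$ depends only on $p$, so the constant group gives $\mathbb E|p_1-\mu_1(\hat x(p))|\le\alpha+\zeta$. Therefore $\mathbb E|p_1-\mu_1(x)|\le\alpha+2\zeta$, which gives the second claim. ∎

### 7.2 Both additive terms are necessary

**Proof of Theorem 3.** We use the standard two-point bound. Suppose two values of a real parameter differ by $d$, and the corresponding data distributions have KL divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Every randomized estimator then has expected absolute error at least $d/4$, averaged over the two values.

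*The dimension term.* First suppose $1\le s\le\log_2T$. Let $k$ be the least power of two with $k^{s+2}\ge T$, and put $\Delta=1/(4sk)$. Define $q(x)\in\Delta_{n-1}$ by

$$q_j(x)=\frac1{4s}+\Delta x_j\quad(j\le s),\qquad q_{s+1}(x)=1-\sum_{j\le s}q_j(x),\tag{9}$$

with all other coordinates zero. Draw independent uniform signs $(\theta_x)_{x\in\mathcal X}$. Contexts are uniform, and outcomes are categorical with mean

$$\mu(x)=q(x)+\frac\Delta4\theta_x(e_1-e_{s+1}).$$

These means have affine dimension at most $s$. They satisfy $\mu_1(x)\ge1/(8s)$ and $\mu_{s+1}(x)\ge1/2$.

Bounding KL by $\chi^2$, flipping one sign changes the law of the sample by KL divergence at most

$$\frac T{k^s}\Big(\frac\Delta2\Big)^2(8s+2)\le\frac{T}{6k^{s+2}}\le\frac16.$$

It changes $\mu_1(x)$ by $\Delta/2$. Apply the two-point bound at each context, conditional on the other signs. Averaged over the signs and the sample, this gives $\mathbb E|p_1-\mu_1(x)|\ge\Delta/8$. Since $k<2T^{1/(s+2)}$, Lemma 6 yields

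$$\mathbb E\operatorname{MC}_{\mathcal D}(Q)\ge\frac{c}{s^2k\log_2k}\ge\frac{c\,T^{-1/(s+2)}}{\log^2T}.$$

Some fixed choice of signs attains this bound, and the number of groups is at most $2sk\le4T$. If $s>\log_2T$, use the construction in dimension $s'=\lfloor\log_2T\rfloor$, for which $T^{-1/(s'+2)}\ge1/2$.

*The class term.* Keep the contexts and groups, or use one context and the constant group if $s=0$. Let the mean be a fixed vector $\mu$. The constant group then has error $\mathbb E\|p-\mu\|$.

Put $h=\lfloor n/2\rfloor$ and $\epsilon=\frac14\sqrt{h/T}$. For $j\le h$, give classes $2j-1$ and $2j$ the probabilities $(1\pm\epsilon\theta_j)/(2h)$, with independent uniform signs $\theta_j$. Flipping one sign changes $\mu_{2j}$ by $\epsilon/h$, and changes the law of the sample by KL divergence at most $5T\epsilon^2/h<1/2$. Summing the two-point bound over pairs gives

$$\mathbb E\|p-\mu\|\ge\epsilon/4\ge c\sqrt{n/T}.$$

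For $s=0$ this term alone suffices. For $s\ge1$, the larger of the two lower bounds is at least half their sum.

*Online forecasters.* The two-point bounds apply to every round's forecast, since it uses fewer than $T$ earlier outcomes. Apply Lemma 6 to the empirical distribution of $(x_t,p_t)$, for which $\alpha=\operatorname{MCbias}/T$. For a fixed mean, use $\operatorname{MCbias}\ge\sum_t\|p_t-\mu\|$. ∎

### 7.3 Small bias forces large realized error

We use the following inequality of Huang et al. (2026b, Section 6 and Appendix D, Step 3), which builds on Collina et al. (2026a). Let $J_1,\dots,J_T$ be independent uniform classes, where $T\ge n\ge2$, and let $q_0$ be the uniform vector. Suppose each $p_t$ is determined by $J_1,\dots,J_{t-1}$ and independent auxiliary randomness. If $n_v$ counts the rounds with $p_t=v$, then

$$\mathbb E\sum_v\Big\|\sum_{t:p_t=v}\frac{e_{J_t}-q_0}2\Big\|\ge\frac c{\log(T+1)}\,\mathbb E\sum_v\min\{n_v,\sqrt{nn_v}\}.\tag{10}$$

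**Proof of Theorem 4(i).** We follow their construction, with random contexts and a free resolution. Take independent uniform contexts, define $q$ by (9) with $\Delta=1/(4sk)$, and set $y_t=(q(x_t)+e_{J_t})/2$. The means $(q(x_t)+q_0)/2$ have affine dimension at most $s$. Lemma 6 applies to them with spacing $1/(8sk)$.

Suppose the first alternative fails. By Lemma 6, applied to the empirical distribution,

$$\mathbb E\,\#\{t:\hat x(p_t)\ne x_t\}\le128s^2k\log_2k\cdot\mathbb E\operatorname{MCbias}\le T/2.$$

Put $M=4(1+T/k^s)$. For each $t$, Markov's inequality shows that the context $x_t$ occurs more than $M$ times with probability at most $1/4$. Call $t$ *good* if $\hat x(p_t)=x_t$ and this context occurs at most $M$ times. The expected number of good rounds is at least $T/4$.

Good rounds with the same forecast have the same context, so each forecast has at most $M$ of them. Consequently,

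$$\mathbb E\sum_v\min\{n_v,\sqrt{nn_v}\}\ge\frac T4\min\{1,\sqrt{n/M}\}\ge c\min\{T,\sqrt{nTk^s}\}.$$

Apply (10), treating the contexts as auxiliary randomness. By the constant group and the triangle inequality, its left-hand side is at most $\mathbb E[\operatorname{MCerr}+\operatorname{MCbias}]$. ∎

## Appendix A. Concentration

We use Azuma's inequality in the following form. Suppose a martingale starts at zero and has at most $T$ increments, each lying conditionally in an interval of length $\ell$. Then its maximum exceeds $\ell\sqrt{T\xi/2}$ with probability at most $e^{-\xi}$.

Let $\mathcal H_t$ be generated by $\mathcal F_t^-$ and the learner's draw on round $t$. By conditional independence, $\mathbb E[y_t\mid\mathcal H_t]=\mu_t$.

**Lemma 7.** *Let $f_t\in[-1,1]$ be $\mathcal H_t$-measurable, and put $S_h=\sum_{t\le h}f_t(y_t-\mu_t)$. For every $\xi>0$, with probability at least $1-2e^{-\xi}$,*

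$$\max_{h\le T}\|S_h\|\le4\Lambda+5\sqrt{T\xi}.$$

*Proof.* Write $m_{t,i}=\sum_{u\le t}\mu_{u,i}$, which is $\mathcal H_t$-measurable.

**Step 1. Control a smoothed norm.** Define

$$\Phi_t=\sum_i\Big(\sqrt{1+m_{t,i}+S_{t,i}^2}-1\Big).$$

Each summand is nonnegative, $1$-Lipschitz in $S_{t,i}$, and $\frac12$-Lipschitz in $m_{t,i}$. Thus $|\Phi_t-\Phi_{t-1}|\le5/2$. The conditional variance of $y_{t,i}$ is at most $\mu_{t,i}$, so concavity of the square root gives

$$\mathbb E[\Phi_t-\Phi_{t-1}\mid\mathcal H_t]\le\sum_i\frac{\mu_{t,i}}{\sqrt{1+m_{t-1,i}}}.$$

Since $1+m_{t-1,i}\ge\max\{1,m_{t,i}\}$, the terms for class $i$ sum over time to at most $\min\{m_i,2\sqrt{m_i}\}$. By Azuma's inequality, with probability at least $1-e^{-\xi}$,

$$\max_h\Phi_h\le2\Lambda+5\sqrt{T\xi/2}.$$

**Step 2. Control the rare classes.** Let

$$Y=\sum_t\sum_iy_{t,i}\mathbf 1\{m_{t,i}<1\}.$$

Each round contributes a number in $[0,1]$. The conditional means of these contributions sum to at most $\sum_i\min\{m_i,1\}\le\Lambda$. Hence $Y\le\Lambda+\sqrt{T\xi/2}$ with probability at least $1-e^{-\xi}$.

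**Step 3. Combine the bounds.** If $m_i\ge1$, then $|S_{h,i}|$ is at most one plus the $i$-th summand of $\Phi_h$. If $m_i<1$, then $|S_{h,i}|\le m_i+\sum_ty_{t,i}$, and every $y_{t,i}$ is counted in $Y$. Therefore

$$\|S_h\|\le\Phi_h+\sum_i\min\{m_i,1\}+Y\le4\Lambda+6\sqrt{T\xi/2}\le4\Lambda+5\sqrt{T\xi}.\qquad∎$$

**Proof of Lemma 2.** The first assertion is Lemma 7 with $f_t=1$ and $\xi=L$. It fails with probability at most $2e^{-L}\le\delta/4$.

Now fix a round $u$, and condition on a past under which an epoch $I$ starts at $u$. Its sketch, tolerance, and cells are then fixed, and whether $t\in I$ is determined before round $t$. Put $\xi=N+L$.

For (3), apply Lemma 7 on rounds $u,\dots,T$ with $f_t=g(x_t)\sigma_{a_t}\mathbf 1\{t\in I\}$. Dropping the earlier rounds can only decrease $\Lambda$.

For (4), the variables

$$\mathbf 1\{t\in I\}\Big(g(x_t)\sigma_{a_t}(\Theta\mu_t-a_t)_i-G_t(g,i,\sigma)\Big)$$

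lie in $[-4,4]$ and have mean zero given $\mathcal F_t^-$. Their sum is at most $6\sqrt{T\xi}$, except with probability $e^{-\xi}$. Adding (2) and maximizing over $\sigma$ gives (4).

Over all $g$, $\sigma$, and $i$, the conditional failure probability is at most

$$|\mathcal G|\,2^N(2+r)\,e^{-(N+L)}\le\frac{\delta}{4T}.$$

A union bound over $u$, together with the first assertion, completes the proof. ∎
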